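# The Armijo rule in a Bregman projection algorithm for split feasibility: An exact smoothness condition and the exponent √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothness the Armijo rule needs in an inertial Halpern-type Bregman projection algorithm for the consistent split feasibility problem with multiple output sets. Let the kernels be strongly convex, and let their gradients have, on bounded sets, concave moduli of continuity $\omega_0$ (input space) and $\omega_1$ (output spaces). The algorithm is well defined and converges strongly to a solution for all such data if and only if $\liminf_{s\downarrow0}\omega_1(s)\,\omega_0(s\omega_1(s))/s=0$. For Hölder exponents $p-1$ and $q-1$ this means $pq>2$, and for equal exponents $p>\sqrt2$. One additional term in the rule removes the condition. The inequality $pq>2$ is also the exact worst-case condition for the Bregman gradient projection method with backtracking. When it fails, we construct a convex problem in $\mathbb R^3$ on which, for each choice of line search parameters, that method converges to a nonoptimal point from almost every point of a nonempty open set. For $pq<2$, its line search can fail to terminate even with the classical kernel $\frac12\|\cdot\|_p^2$ of $L^p$.

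*Key words and phrases:* split feasibility problem; Bregman projection; Armijo rule; mirror descent; Hölder continuous gradient.

*2020 Mathematics Subject Classification:* 47J25; 65K05; 90C25.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_0,\dots,\mathcal H_N$, nonempty closed convex sets $\mathcal C_j\subseteq\mathcal H_j$, and bounded linear operators $\mathcal F_j:\mathcal H_0\to\mathcal H_j$ with $\mathcal F_0=I$. The split feasibility problem with multiple output sets (SFP-MOS) [13] asks for a point of

$$\Omega:=\{u\in\mathcal H_0\mid \mathcal F_ju\in\mathcal C_j,\ j=0,\dots,N\}. \tag{1.1}$$

The case $N=1$ goes back to Censor and Elfving [7] and is usually treated by Byrne's CQ algorithm [6].

Ly [9] recently proposed a CQ-type algorithm in which each space $\mathcal H_j$ carries the Bregman distance of its own strongly convex kernel $g_j$. Write $g=g_0$. At the current point $w$, the step size $\gamma$ is reduced until the trial point $z=z(w,\gamma)$ satisfies

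$$\gamma\sum_{j=0}^N D_{g_j}(\mathcal F_jz,\mathcal F_jw)\le\tau D_g(z,w). \tag{1.2}$$

The gradients of the kernels are only assumed to be uniformly continuous on bounded sets. Thus (1.2) compares unrelated Bregman distances, none of which needs to be of quadratic order. We ask: *how rough may the input kernel and the output kernels be at the same time?*

Two situations are understood for tests of this type. With a quadratic input kernel, backtracking works for every convex objective whose gradient is uniformly continuous on bounded sets; see Salzo [14] and, for a related test, Bello Cruz and Nghia [4]. With a nonquadratic kernel, one assumes relative smoothness [3,8], Lipschitz gradients on an increasing family of sets [12], or local relative smoothness [11]. These assumptions bound one Bregman distance by a multiple of the other, so that all small steps are accepted. We know of no exact condition when both sides are rough and no such bound holds.

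In [9, Lemma 3.1 and Theorem 3.1], termination and convergence are asserted without a further condition. However, the termination argument keeps $z$ fixed while $\gamma\to0$, although $z$ depends on $\gamma$. Moreover, the passage to formula (3.22) there needs a lower bound on the steps. We show that a condition is necessary. If $\nabla g$ has modulus of continuity $\omega_0$ and $\nabla g_1,\dots,\nabla g_N$ have modulus $\omega_1$, the condition is

$$\liminf_{s\downarrow0}Q(s)=0,\qquad Q(s):=\frac{\omega_1(s)\,\omega_0\big(s\,\omega_1(s)\big)}{s}. \tag{1.3}$$

For $\omega_0(s)=s^{p-1}$ and $\omega_1(s)=s^{q-1}$ with $p,q\in(1,2]$, we have $Q(s)=s^{pq-2}$. Our results, all for strongly convex kernels and solvable problems, are the following.

1. Under (1.3), the algorithm of [9] is well defined and strongly convergent. After one term is added to (1.2), this holds without (1.3) (Theorem 3.1).

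2. If (1.3) fails, the search may not terminate, even when $\Omega$ is a half-plane. In the Hölder case $pq\le2$, with inertia bound $\theta\le1$, it may also terminate at every iteration while the iterates converge to an infeasible point (Theorem 4.1).

3. Condition (1.3) also suffices for the Bregman gradient projection method with backtracking to produce a minimizing sequence (Theorem 5.1). For $pq\le2$, that method can fail on an open set of starting points (Theorem 5.2). For $pq<2$, its search can be infinite with the classical kernel of $L^p$ (Theorem 5.3).

The closest counterexamples known to us have different causes. Bolte and Pauwels [5] obtain nonconvergent mirror descent iterates from the boundary behaviour of a kernel with compact domain. Atenas et al. [1] show that a purely primal test in a primal-dual method may fail to terminate or lead to a wrong limit. Our kernels are finite and continuously differentiable everywhere, and our tests measure the whole displacement.

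Section 2 fixes the notation. Sections 3 and 4 prove the sufficiency and the necessity of (1.3). Section 5 treats the gradient projection method.

## 2. Preliminaries

Let $\mathcal X$ be a real reflexive Banach space. Hilbert spaces are identified with their duals. For a convex Fréchet differentiable function $h:\mathcal X\to\mathbb R$, put
$$D_h(z,w):=h(z)-h(w)-\langle\nabla h(w),z-w\rangle .$$
The three-point identity reads

$$D_h(y,z)+D_h(z,w)-D_h(y,w)=\langle\nabla h(w)-\nabla h(z),y-z\rangle. \tag{2.1}$$

Taking $y=w$ gives

$$D_h(w,z)+D_h(z,w)=\langle\nabla h(z)-\nabla h(w),z-w\rangle. \tag{2.2}$$

Dropping $D_h(y,w)\ge0$ in (2.1) and taking a supremum gives

$$\ell\,\|\nabla h(z)-\nabla h(w)\|\le D_h(z,w)+\sup_{\|y-z\|=\ell}D_h(y,z),\qquad \ell>0. \tag{2.3}$$

A *kernel* is a Fréchet differentiable function $g:\mathcal X\to\mathbb R$ whose gradient is uniformly continuous on bounded sets and which satisfies, for some $\sigma>0$,

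$$D_g(z,w)\ge\frac\sigma2\|z-w\|^2,\qquad z,w\in\mathcal X. \tag{2.4}$$

This is the class used in [9]. We need the following standard facts (see [9,17]). The map $\nabla g$ is bounded on bounded sets and bijective. Its inverse $\nabla g^*$ is $1/\sigma$-Lipschitz. For fixed $u$, the function $V_u(\xi):=D_g(u,\nabla g^*(\xi))$ is convex, with gradient $\nabla g^*(\xi)-u$. For a nonempty closed convex set $\mathcal C$, the Bregman projection $P^g_{\mathcal C}x:=\arg\min_{\mathcal C}D_g(\cdot,x)$ satisfies

$$\langle\nabla g(x)-\nabla g(P^g_{\mathcal C}x),\,y-P^g_{\mathcal C}x\rangle\le0,\qquad y\in\mathcal C. \tag{2.5}$$

A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Then $s/\omega(s)$ is nondecreasing and

$$\min\{1,c\}\,\omega(s)\le\omega(cs)\le\max\{1,c\}\,\omega(s),\qquad c,s\ge0. \tag{2.6}$$

We call $h$ *$\omega$-smooth* if on each bounded set $\|\nabla h(z)-\nabla h(w)\|\le L\omega(\|z-w\|)$ for some $L$. By (2.2) and (2.3), it is equivalent to require, on each bounded set, a bound
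$$D_h(z,w)\le L\|z-w\|\,\omega(\|z-w\|).$$
If $\omega(s)=s^{p-1}$, we say *$p$-smooth*. The letters $c$ and $L$ denote positive constants that may change between formulas.

**Lemma 2.1** (see [16]). *Let $A_k\ge0$ and $A_{k+1}\le(1-\alpha_k)A_k+\alpha_kb_k$, where $\alpha_k\in(0,1)$, $\sum_k\alpha_k=\infty$ and $\limsup_k b_k\le0$. Then $A_k\to0$.*

**Lemma 2.2.** *For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is a $p$-smooth kernel on $L^p$.*

Lemma 2.2 is classical. Inequality (2.4) holds with $\sigma=p-1$ by [2], and the Hölder estimate follows from the formula $\|x\|_p^{2-p}|x|^{p-1}\operatorname{sgn}x$ for the gradient.

## 3. The algorithm and convergence analysis

We work under the following assumptions on the data and the parameters.

(A1) Each $g_j$ is a kernel on $\mathcal H_j$, and $g:=g_0$.

(A2) $\Omega\ne\emptyset$.

(C1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

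(C2) $\eta_k>0$ and $\eta_k/\alpha_k\to0$.

With $\pi_j(w):=P^{g_j}_{\mathcal C_j}\mathcal F_jw$, define

$$R(w):=\sum_{j=0}^N\mathcal F_j^*\big[\nabla g_j(\mathcal F_jw)-\nabla g_j(\pi_j(w))\big],\qquad E(w):=\sum_{j=0}^ND_{g_j}(\pi_j(w),\mathcal F_jw),$$

and let $z(w,\gamma):=\nabla g^*(\nabla g(w)-\gamma R(w))$.

**Algorithm 3.1.** *Initialization:* Choose $\theta,\mu>0$, $\tau,\nu\in(0,1)$, $\lambda\in[0,1)$ and $x^0,x^1\in\mathcal H_0$.

*Iterative steps:* For $k\ge1$, proceed as follows.

*Step 1.* Put $w^k=\nabla g^*\big[(1-\theta_k)\nabla g(x^k)+\theta_k\nabla g(x^{k-1})\big]$, where
$$\theta_k=\min\big\{\theta,\ \eta_k/\|\nabla g(x^{k-1})-\nabla g(x^k)\|\big\},\qquad \eta_k/0:=\infty.$$

*Step 2.* Let $\gamma_k$ be the first of the numbers $\gamma=\mu,\mu\nu,\mu\nu^2,\dots$ for which $w=w^k$ and $z=z(w,\gamma)$ satisfy

$$\gamma\sum_{j=0}^ND_{g_j}(\mathcal F_jz,\mathcal F_jw)\le\tau D_g(z,w)+\lambda\gamma E(w). \tag{3.1}$$

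*Step 3.* Put $z^k=z(w^k,\gamma_k)$ and $x^{k+1}=\nabla g^*\big[\alpha_k\nabla g(x^0)+(1-\alpha_k)\nabla g(z^k)\big]$.

For $\lambda=0$, this is Algorithm 3.1 of [9] with its auxiliary points $y_j^k$ eliminated. We omit its stopping test, which is met only at points of $\Omega$. The term $\lambda\gamma E(w)$ needs no further projection. It plays the role of the accuracy tolerance in Nesterov's universal line search [10].

The first lemma is the only place where (1.3) is used. It provides suitable trial steps without claiming that all small steps are suitable.

**Lemma 3.1.** *Let $g$ be an $\omega_0$-smooth kernel on $\mathcal X$ and let (1.3) hold. Let $B\subset\mathcal X$ be bounded and $c,\varepsilon>0$. Then infinitely many of the numbers $\gamma=\mu\nu^\kappa$, $\kappa\ge0$, have the following property: for all $z,w\in B$,*

$$\|\nabla g(z)-\nabla g(w)\|\ge c\gamma\quad\Longrightarrow\quad\gamma\,\|z-w\|\,\omega_1(\|z-w\|)\le\varepsilon D_g(z,w).$$

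*Proof.* Write $d=\|z-w\|$ and $D=D_g(z,w)$. By (2.3), there is $L$, depending only on $g$ and $B$, such that the premise implies

$$D\ge\ell\,\big(c\gamma-L\omega_0(\ell)\big),\qquad 0<\ell\le1. \tag{3.2}$$

Fix $\delta>0$ so small that $\delta\le\mu\omega_1(1)$ and $K:=2/(c\nu\delta)\ge1$. By (1.3), there is $s\in(0,1]$ with
$$\ell:=Ks\,\omega_1(s)\le1\qquad\text{and}\qquad LK^2Q(s)\le1.$$
Put $t=s/\omega_1(s)\le1/\omega_1(1)$. Since $\delta t\le\mu$, some $\gamma=\mu\nu^\kappa$ lies in $(\nu\delta t,\delta t]$. We have $\ell t=Ks^2$, and $\omega_0(\ell)\le KQ(s)t$ by (2.6). Hence (3.2) gives
$$D\ge Ks^2\big(c\nu\delta-LKQ(s)\big)\ge s^2.$$
Using (2.6) and (2.4), we conclude that
$$\gamma d\,\omega_1(d)\le\delta t\,d\,\omega_1(s)\max\{1,d/s\}=\delta\max\{sd,d^2\}\le\delta\max\{1,2/\sigma\}D.$$
As $\delta$ can be arbitrarily small and $\gamma\le\delta/\omega_1(1)$, the lemma follows. ∎

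**Lemma 3.2.** *Assume* (A1) *and let $u\in\Omega$. Then $E(w)\le\langle R(w),w-u\rangle$ for every $w$. If $z=z(w,\gamma)$ satisfies (3.1), then*

$$D_g(u,z)\le D_g(u,w)-(1-\tau)D_g(z,w)-(1-\lambda)\gamma E(w). \tag{3.3}$$

*Proof.* We follow the computation in [9, Lemma 3.3]. Let $y\in\mathcal H_0$ and $\pi_j=\pi_j(w)$. By (2.5) and (2.1),
$$\begin{aligned}\langle\nabla g_j(\mathcal F_jw)-\nabla g_j(\pi_j),\mathcal F_ju-\mathcal F_jy\rangle&\le\langle\nabla g_j(\mathcal F_jw)-\nabla g_j(\pi_j),\pi_j-\mathcal F_jy\rangle\\&\le D_{g_j}(\mathcal F_jy,\mathcal F_jw)-D_{g_j}(\pi_j,\mathcal F_jw).\end{aligned}$$
Summation gives $\langle R(w),u-y\rangle\le\sum_jD_{g_j}(\mathcal F_jy,\mathcal F_jw)-E(w)$. The choice $y=w$ proves the first claim. For the second, take $y=z$ and use (3.1) in the identity
$$D_g(u,z)=D_g(u,w)-D_g(z,w)+\gamma\langle R(w),u-z\rangle.\qquad∎$$

**Lemma 3.3.** *Assume* (A1), (A2) *and one of the following:*

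(a) *$g$ is $\omega_0$-smooth, $g_1,\dots,g_N$ are $\omega_1$-smooth, and (1.3) holds;*

(b) *$\lambda>0$.*

*Then the search in Step 2 terminates at every $w$. For each bounded set $B$ and each $\varepsilon>0$, the accepted steps are bounded away from zero on $B_\varepsilon:=\{w\in B\mid E(w)\ge\varepsilon\}$.*

*Proof.* If $E(w)=0$, then $R(w)=0$ and the first trial is accepted. It therefore suffices to find one number $\mu\nu^\kappa$ that satisfies (3.1) throughout $B_\varepsilon$.

Fix $u\in\Omega$. Since $D_{g_j}(\pi_j(w),\mathcal F_jw)\le D_{g_j}(\mathcal F_ju,\mathcal F_jw)$, the maps $\pi_j$ and $R$ are bounded on $B$. Thus $\|z(w,\gamma)-w\|\le L\gamma$ on $B$.

*Case (a).* By Lemma 3.2, $\|R(w)\|\ge c>0$ on $B_\varepsilon$. Hence $\|\nabla g(z)-\nabla g(w)\|\ge c\gamma$. For $\gamma\le\mu$, smoothness and (2.6) give
$$\sum_{j=1}^ND_{g_j}(\mathcal F_jz,\mathcal F_jw)\le L\|z-w\|\,\omega_1(\|z-w\|).$$
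Lemma 3.1 provides $\gamma=\mu\nu^\kappa\le\tau/2$ such that $\gamma$ times this sum is at most $\frac\tau2D_g(z,w)$ throughout $B_\varepsilon$. The term with $j=0$ contributes at most $\frac\tau2D_g(z,w)$ as well.

*Case (b).* As $\gamma\to0$, the sum in (3.1) tends to zero uniformly on $B$. It is therefore eventually at most $\lambda\varepsilon$. ∎

**Theorem 3.1.** *Assume* (A1), (A2), (C1), (C2) *and one of the conditions* (a), (b) *of Lemma 3.3. Then Algorithm 3.1 is well defined and $\{x^k\}$ converges strongly to $u:=P^g_\Omega x^0$.*

*Proof.* Every search terminates by Lemma 3.3. The rest follows the usual pattern for Halpern iterations. Put $A_k=D_g(u,x^k)$. Since $\|\nabla g(w^k)-\nabla g(x^k)\|\le\eta_k$, relations (2.1) and (2.4) give

$$D_g(u,w^k)\le A_k+\eta_k\big(\|u-x^k\|+\eta_k/\sigma\big)\le A_k+L\eta_k(1+A_k). \tag{3.4}$$

For large $k$ we have $L\eta_k\le\alpha_k/2$. The convexity of $V_u$, (3.3) and (3.4) then yield
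$$A_{k+1}\le\alpha_kA_0+(1-\alpha_k)D_g(u,z^k)\le\Big(1-\frac{\alpha_k}2\Big)A_k+\frac{\alpha_k}2(2A_0+1).$$
Hence $\{A_k\}$, $\{x^k\}$, $\{w^k\}$ and $\{z^k\}$ are bounded.

Let $v=\nabla g(x^0)-\nabla g(u)$. Apply the gradient inequality for $V_u$ at $\nabla g(x^{k+1})$ to the point $\alpha_k\nabla g(u)+(1-\alpha_k)\nabla g(z^k)$. Together with the convexity of $V_u$, it gives
$$A_{k+1}\le(1-\alpha_k)D_g(u,z^k)+\alpha_k\langle v,x^{k+1}-u\rangle.$$
By (3.3) and (3.4), we obtain $A_{k+1}\le(1-\alpha_k)A_k+\alpha_kb_k$, where
$$b_k:=\langle v,x^{k+1}-u\rangle+L\frac{\eta_k}{\alpha_k}-\frac{1-\alpha_k}{\alpha_k}\Delta_k,$$
$$\Delta_k:=(1-\tau)D_g(z^k,w^k)+(1-\lambda)\gamma_kE(w^k).$$

Suppose that $b_k\ge\delta>0$ along a subsequence. Along it, $\Delta_k=O(\alpha_k)\to0$. Hence $z^k-w^k\to0$ and, by Lemma 3.3, $E(w^k)\to0$. Moreover, $x^{k+1}-z^k\to0$ by Step 3. Along a further subsequence, $w^k$ and $x^{k+1}$ converge weakly to a common point $\hat u$. Since $\operatorname{dist}(\mathcal F_jw^k,\mathcal C_j)\to0$ for each $j$, we have $\hat u\in\Omega$. Then (2.5) gives $\delta\le\langle v,\hat u-u\rangle\le0$, a contradiction.

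Thus $\limsup_kb_k\le0$. Lemma 2.1 and (2.4) give $x^k\to u$. ∎

## 4. Necessity of the condition

All counterexamples in this section use the problem

$$N=1,\quad\mathcal H_0=\mathcal H_1=\mathcal C_0=\mathbb R^2,\quad\mathcal F_1=I,\quad\Omega=\mathcal C_1=\{x\mid x_1\ge1\}. \tag{4.1}$$

The idea is to bend the curve of trial points. A dual step of length $s/\omega_1(s)$ will move the trial point sideways by about $s$, but towards $\Omega$ by only about $s\omega_1(s)$.

**Theorem 4.1.** *Suppose that (1.3) fails, and let $\mu>0$ and $\nu\in(0,1)$. There are an $\omega_0$-smooth kernel $g$ and an $\omega_1$-smooth kernel $g_1$ on $\mathbb R^2$ such that Algorithm 3.1 with $\lambda=0$, applied to (4.1), behaves as follows for every $\tau\in(0,1)$ and all sequences satisfying* (C1), (C2).

(i) *If $x^0=x^1=0$, the first search does not terminate.*

(ii) *Suppose in addition that $\omega_0(s)=s^{p-1}$ and $\omega_1(s)=s^{q-1}$, so that $pq\le2$, and that $\theta\le1$. For all $x^0,x^1$ on a certain arc, every search terminates and $x^k\to0\notin\Omega$.*

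*Proof.* Multiplying $\omega_1$ by a positive constant affects neither $\omega_1$-smoothness nor (1.3). We may thus assume that $\omega_1(1)\le\min\{1,1/\mu\}$. Since (1.3) fails, there is $c_0>0$ with

$$\omega_0\big(s\,\omega_1(s)\big)\ge c_0\,\frac{s}{\omega_1(s)},\qquad0<s\le1. \tag{4.2}$$

In particular, $s/\omega_1(s)\to0$ as $s\downarrow0$. For $i\ge0$, put $t_i=\mu\nu^i$ and choose $s_i\in(0,1]$ with $s_i/\omega_1(s_i)=t_i$. Put $m_i=\omega_1(s_i)^2=s_i^2/t_i^2$. Then $s_i$ and $m_i$ decrease to zero, and $\mu m_0\le1$.

*Step 1: construction of $g$.* Let $\Phi$ be the even $C^1$ function with $\Phi(0)=0$, $\Phi''=m_i$ on $(t_{i+1},t_i)$, and $\Phi''=m_0$ on $(t_0,\infty)$. Since $t_im_i=s_i\omega_1(s_i)$,

$$(1-\nu)\,s_i\omega_1(s_i)\le\Phi'(t_i)\le s_i\omega_1(s_i). \tag{4.3}$$

Choose $\varphi,\chi\in C_c^\infty(\mathbb R)$ such that $\varphi>0$ on $(\nu,1/\nu)$, $\varphi=0$ elsewhere, $\varphi(1)=1$, $\chi(0)=0$ and $\chi'(0)=1$. Define
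$$G_0(a,b)=\Phi(a)+\frac{b^2}2,\qquad W(a,b)=\operatorname{sgn}(a)\sum_{i\ge0}s_i^2\,\varphi\Big(\frac{|a|}{t_i}\Big)\chi\Big(\frac b{s_i}\Big).$$
At most two terms of the sum contribute at any point. The $i$-th term and its gradient tend to zero uniformly as $i\to\infty$, so $W$ is $C^1$. This term vanishes unless $|a|>t_{i+1}$, where $\Phi''(a)\ge m_i$. Hence, for some $A\ge1$, almost everywhere
$$|W_{aa}|\le A\Phi''(a),\qquad|W_{ab}|\le A\sqrt{\Phi''(a)},\qquad|W_{bb}|\le A.$$
As $W$ is smooth off the line $a=0$, its gradient is Lipschitz.

Put $\varepsilon=1/(4A)$ and $G=G_0+\varepsilon W$. Then $\nabla G$ is Lipschitz and $\nabla^2G\ge\frac12\nabla^2G_0$ almost everywhere. Thus $G-\frac12G_0$ is convex, and $G$ is strictly convex with at least quadratic growth at infinity. Consequently $g:=G^*$ is finite, differentiable and strongly convex. It is a kernel with $\nabla g^*=\nabla G$.

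*Step 2: $g$ is $\omega_0$-smooth.* Let $\xi=(a,b)$, $\xi'=(a',b')$ and $\delta=\max\{|a-a'|,|b-b'|\}$. Since $\Phi''$ is nondecreasing in $|a|$, we have $|\Phi'(a)-\Phi'(a')|\ge\Phi'(|a-a'|/2)$. The convexity of $G-\frac12G_0$ therefore gives
$$\langle\nabla G(\xi)-\nabla G(\xi'),\xi-\xi'\rangle\ge\tfrac12\,\delta\min\{\Phi'(\delta/2),\delta\}.$$
As $\Phi'(\delta/2)\le m_0\delta$, it follows that $\Phi'(\delta/2)\le L\|\nabla G(\xi)-\nabla G(\xi')\|$.

For $r\in[t_{i+1},t_i]$, relations (4.3), (2.6) and (4.2) yield
$$\omega_0(\Phi'(r))\ge(1-\nu)c_0t_{i+1}\ge(1-\nu)\nu c_0\,r.$$
So $r\le L\omega_0(\Phi'(r))$ on each bounded subinterval of $[0,\infty)$. Hence $\|\xi-\xi'\|\le L\omega_0(\|\nabla G(\xi)-\nabla G(\xi')\|)$ on bounded sets. This is the required estimate for $\nabla g=(\nabla G)^{-1}$.

*Step 3: proof of* (i). For a large constant $M$, let
$$g_1(x)=\frac12\|x\|^2+M\int_0^{|x_2|}\omega_1(s)\,ds.$$
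This is an $\omega_1$-smooth kernel, because $\omega_1$ is subadditive. It is separable, so $\pi_1(x)=(\max\{x_1,1\},x_2)$ and $R(x)=(x_1-1,0)$ for $x_1\le1$. Write $\nabla G(a,0)=(X(a),Y(a))$. Then

$$X(a)=\Phi'(a),\qquad Y(a)=\varepsilon\operatorname{sgn}(a)\sum_{i\ge0}s_i\,\varphi(|a|/t_i). \tag{4.4}$$

If $x^0=x^1=0$, then $w^1=0$. The trial point for $\gamma=t_i$ is $z_i=(X(t_i),\varepsilon s_i)$. By (2.2) and (4.3),
$$D_g(z_i,0)\le t_iX(t_i)\le t_is_i\omega_1(s_i).$$
On the other hand, concavity gives
$$D_{g_1}(z_i,0)\ge M\int_0^{\varepsilon s_i}\omega_1(s)\,ds\ge\frac{M\varepsilon^2}2\,s_i\omega_1(s_i).$$
For $M>2/\varepsilon^2$, every trial is rejected.

*Step 4: proof of* (ii). Now $q<2$ and $s_{i+1}=\nu^{1/(2-q)}s_i$. The function $\varphi(r)+\varphi(r/\nu)$ has a positive minimum on $[\nu,1]$. Hence (4.3) and (4.4) give $Y(a)\ge cs_i$ and $X(a)\le Ls_i^q$ on $[t_{i+1},t_i]$. Therefore

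$$aY(a)>0\quad\text{and}\quad|X(a)|\le L|Y(a)|^q\qquad\text{for }0<|a|\le\mu. \tag{4.5}$$

Let $\Gamma=\{\nabla G(a,0)\mid-\mu\le a<0\}$ and $w=\nabla G(a,0)\in\Gamma$. The trial point for $\gamma\le\mu$ is $z=\nabla G(a',0)$, where $a'=a+\gamma(1+|X(a)|)$. Since $|X(a)|\le m_0|a|\le1$ and $\mu m_0\le1$, we have $a'\le\mu$ and $\gamma\le a'-a\le2\gamma$.

Suppose that $a'\ge0$, and put $S=|Y(a)|^q+|Y(a')|^q>0$. By (2.2) and (4.5), $D_g(z,w)\le2L\gamma S$. The integral term of $g_1$ equals $M'|x_2|^q$, with $M'$ proportional to $M$. Since $Y(a)<0\le Y(a')$,
$$D_{g_1}(z,w)\ge M'\big(|Y(a')|^q+(q-1)|Y(a)|^q\big)\ge M'(q-1)S.$$
For large $M$, all trials with $a'\ge0$ are therefore rejected.

Next fix $\delta\in(0,\mu)$. Near the compact part of $\Gamma$ where $a\le-\delta$, the function $g_1$ is $C^2$. There, for small $\gamma$, we have $D_{g_1}(z,w)\le L\|z-w\|^2\le(2L/\sigma)D_g(z,w)$. So on this part of $\Gamma$ the search terminates, with a step of at least some $\gamma(\delta)>0$.

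Let $x^0,x^1\in\Gamma$. Since $\theta\le1$, Steps 1 and 3 of the algorithm take convex combinations in $\nabla g(\Gamma)=[-\mu,0)\times\{0\}$. By induction, all searches terminate and all iterates lie in $\Gamma$. Writing $\nabla g(x^k)=(a_k,0)$, we obtain
$$a_{k+1}\ge a_k+\gamma_k-\eta_k-\mu\alpha_k.$$
Let $k$ be large. If $a_k\le-2\delta$, then the parameter of $w^k$ is at most $-\delta$, so $a_{k+1}\ge a_k+\gamma(\delta)/2$. If $a_k>-2\delta$, then $a_{k+1}>-3\delta$. Hence $a_k>-3\delta$ eventually. As $\delta$ is arbitrary, $a_k\to0$ and $x^k\to0$. ∎

Theorems 3.1 and 4.1 answer the question of the introduction.

**Corollary 4.1.** *Fix admissible parameters with $\lambda=0$. Algorithm 3.1 is well defined and converges strongly to a solution, for all starting points and all consistent problems with an $\omega_0$-smooth input kernel and $\omega_1$-smooth output kernels, if and only if (1.3) holds. For the class in which all kernels are $p$-smooth, $1<p\le2$, the condition is $p>\sqrt2$.*

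**Remark 4.1.** Condition (1.3) holds whenever one of the two moduli is $O(s)$, and no weaker assumption on one side alone suffices. Indeed, if $s/\omega_1(s)\to0$, a concave majorant provides a modulus $\omega_0$ satisfying (4.2). If $s/\omega_0(s)\to0$, any modulus with $\omega_1(s)\ge\sqrt{s/\omega_0(s)}$ near zero gives $Q\ge1$ near zero.

## 5. The Bregman gradient projection method

The threshold does not come from the inertial term or the anchor. Let $\mathcal C\subseteq\mathcal X$ be nonempty, closed and convex, and let $g$ be a kernel. Let $f:\mathcal X\to\mathbb R$ be convex and Fréchet differentiable. Iterations of the following type underlie the Banach space CQ method of [15].

**Algorithm 5.1.** Choose $\mu>0$, $\nu\in(0,1)$, $\tau\in(0,1]$ and $w^0\in\mathcal C$. Given $w=w^k$, let $w^{k+1}$ be the first of the points
$$z=\arg\min_{y\in\mathcal C}\{\gamma\langle\nabla f(w),y\rangle+D_g(y,w)\},\qquad\gamma=\mu,\mu\nu,\mu\nu^2,\dots,$$
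that satisfies

$$\gamma D_f(z,w)\le\tau D_g(z,w). \tag{5.1}$$

The trial point $z\in\mathcal C$ is characterized by

$$\langle\nabla g(z)-\nabla g(w)+\gamma\nabla f(w),\,y-z\rangle\ge0,\qquad y\in\mathcal C. \tag{5.2}$$

By strong convexity, it depends continuously on $(w,\gamma)$, and $\|z-w\|\le\gamma\|\nabla f(w)\|/\sigma$. Convexity gives $f(z)-f(y)\le\langle\nabla f(w),z-y\rangle+D_f(z,w)$. Hence, by (5.2) and (2.1), the test (5.1) implies

$$\gamma\big(f(z)-f(y)\big)\le D_g(y,w)-D_g(y,z),\qquad y\in\mathcal C. \tag{5.3}$$

**Theorem 5.1.** *Let $g$ be $\omega_0$-smooth, let $f$ be $\omega_1$-smooth with a minimizer $u$ on $\mathcal C$, and let (1.3) hold. Then every search in Algorithm 5.1 terminates and $f(w^k)\to f(u)$. If $\dim\mathcal X<\infty$, then $\{w^k\}$ converges to a minimizer.*

*Proof.* If $w$ is a minimizer, then $z=w$ and (5.1) holds. Now let $w$ range over a bounded subset of $\mathcal C$ on which $f(w)-f(u)\ge\varepsilon>0$. By (5.2), uniformly for small $\gamma$,
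$$\|\nabla g(z)-\nabla g(w)\|\,\|z-u\|\ge\gamma\langle\nabla f(w),z-u\rangle\ge\gamma\big(\varepsilon-\|\nabla f(w)\|\,\|z-w\|\big)\ge\frac{\gamma\varepsilon}2.$$
By Lemma 3.1, a single number $\mu\nu^\kappa$ satisfies (5.1) for all these $w$. In particular, all searches terminate.

By (5.3), the sequences $f(w^k)$ and $D_g(u,w^k)$ are nonincreasing, and the accepted steps satisfy $\sum_k\gamma_k(f(w^{k+1})-f(u))<\infty$. Thus $\{w^k\}$ is bounded. If $\lim_k f(w^k)>f(u)$, the steps would be bounded away from zero and this series would diverge.

In finite dimensions, take for $u$ a cluster point of $\{w^k\}$, which is a minimizer. Then $D_g(u,w^k)$ decreases to zero. ∎

The next theorem shows that, below the threshold, failure is not confined to exceptional starting points or parameters. Write points of $\mathbb R^3$ as $(x,y)$ with $y=(y_1,y_2)$, and let $|y|$ be the Euclidean norm.

**Theorem 5.2.** *Let $p,q>1$ and $pq\le2$. There are a $p$-smooth kernel $g$ on $\mathbb R^3$ and $M>0$ such that the problem*
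$$\min\Big\{f(x,y)=-x+\frac Mq|y|^q\ \Big|\ (x,y)\in\mathcal C\Big\},\qquad\mathcal C=\{0\le x\le1,\ y_2\ge0\},$$
*whose only solution is $(1,0,0)$, has the following property. For all $\mu>0$, $\nu\in(0,1)$ and $\tau\in(0,1]$, there is a nonempty open set $U\subset\mathcal C$ from each point of which Algorithm 5.1 either converges linearly to the origin, or reaches the origin and then searches forever. The first alternative holds for almost every $w^0\in U$.*

*Proof.* *Step 1: the kernel.* Put $\rho=(x^2+|y|^{2q})^{1/(2q)}$ and
$$h(x,y)=\rho^2+|y|^2-\varepsilon\big(x\rho^{2-q}+y_2\rho\big).$$
Then $h(r^qx,ry)=r^2h(x,y)$ for $r>0$. Since $1<q<2$, the function $h$ is $C^2$ off the origin and $C^1$ everywhere, with $\nabla h(0)=0$.

The function $\rho^2=\|(x,|y|^q)\|^{2/q}$ is convex, and $\partial_{xx}(\rho^2)>0$ off the origin. Hence the Hessian of $\rho^2+|y|^2$ is positive definite on the compact set $\{\rho=1\}$. Fix $\varepsilon>0$ so small that the same is true of $h$. By homogeneity,
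$$c\operatorname{diag}(\rho^{2-2q},1,1)\le\nabla^2h\le L\operatorname{diag}(\rho^{2-2q},1,1)\quad\text{off the origin}.$$
So $h$ is strongly convex on balls. Since $\rho^{2-2q}\le|x|^{2/q-2}$, the function $L(|x|^{2/q}+|y|^2)-h$ is convex for large $L$. Comparing Bregman distances shows that $h$ is $(2/q)$-smooth, hence $p$-smooth. Therefore
$$g:=h+\big(\max\{\|\cdot\|-3,0\}\big)^2$$
is a $p$-smooth kernel. It agrees with $h$ on the ball of radius 3.

Consider a point $w=(0,r,0)$, $|r|\le1$, on an edge of $\mathcal C$. There
$$\nabla g(w)=(-\varepsilon|r|^{2-q},\,4r,\,-\varepsilon|r|).$$
For $r\ne0$, introduce the normalized step $t=\gamma M|r|^{q-2}/4$. Then

$$\xi:=\nabla g(w)-\gamma\nabla f(w)=\big(\gamma-\varepsilon|r|^{2-q},\ 4(1-t)r,\ -\varepsilon|r|\big). \tag{5.4}$$

For $r=0$ we have $\xi=(\gamma,0,0)$. Fix a number $\bar t\in(2/q,2)$.

*Step 2: short steps stay on the edge.* Let $r\neq0$, $0<t\le\bar t$ and $z=(0,(1-t)r,0)$. Then $\partial_{y_1}g(z)=\xi_2$, and

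$$\begin{aligned}\partial_xg(z)-\xi_1&=|r|^{2-q}\big[\varepsilon(1-|1-t|^{2-q})-4t/M\big],\\ \partial_{y_2}g(z)-\xi_3&=\varepsilon|r|\,(1-|1-t|).\end{aligned} \tag{5.5}$$

Since $1-|1-t|^{2-q}\ge ct$ on $(0,\bar t]$, both quantities are strictly positive once $M$ is large. By (5.2), $z$ is the trial point. The test (5.1) becomes
$$2\big(|1-t|^q-1+qt\big)\le\tau qt.$$
Its left side is $O(t^2)$. So it holds strictly for $0<t\le t_\tau$, where $t_\tau>0$ does not depend on $r$.

*Step 3: accepted points stay at the scale of $w$.* Let $|r|\le1$, and let the trial point $z=(x,y)$ for some $\gamma>0$ satisfy (5.1) with $\tau=1$. Applying (5.3) at the point $w$ gives

$$0\le D_g(w,z)\le\gamma x+\frac{\gamma M}q\big(|r|^q-|y|^q\big). \tag{5.6}$$

Thus $|y|^q\le|r|^q+qx/M$. For $M\ge q$ this gives $\|z\|<3$, so $g=h$ near $z$. From (5.2) we obtain

$$\partial_{y_1}h(z)=\xi_2,\quad x\big(\partial_xh(z)-\xi_1\big)\le0,\quad\partial_{y_2}h(z)\ge\xi_3,\quad y_2\big(\partial_{y_2}h(z)-\xi_3\big)=0. \tag{5.7}$$

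We have $\partial_{y_2}h(1,0,0)=-\varepsilon$. By continuity and homogeneity, there is $\delta>0$ such that $\partial_{y_2}h\le-\varepsilon\rho/2$ whenever $x\ge0$ and $|y|\le\delta\rho$. Fix $K\ge2$ with $K^{-q}\le\delta^q/2$, and require $M\ge2q/\delta^q$.

If $\rho(z)>K|r|$, then $x\le\rho(z)^q$ and (5.6) give $|y|\le\delta\rho(z)$. Hence $\partial_{y_2}h(z)<-\varepsilon|r|=\xi_3$, contrary to (5.7). Therefore

$$\rho(z)\le K|r|. \tag{5.8}$$

For $r=0$ this forces $z=0$, which violates (5.2) because $\xi_1=\gamma>0$. So at the origin every step is rejected.

*Step 4: for large $M$, all steps with $t\ge\bar t$ are rejected.* Otherwise there are $M_n\to\infty$, $0<|r_n|\le1$ and $t_n\ge\bar t$ whose trial points $z_n$ satisfy (5.6)–(5.8). By symmetry, let $r_n>0$. Replace $(x,y,\gamma)$ by $(r_n^{-q}x,\ r_n^{-1}y,\ r_n^{q-2}\gamma)$. This preserves (5.6)–(5.8), written with $h$, and makes $r=1$ and $\gamma_n=4t_n/M_n$.

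By (5.8), the rescaled points are bounded. The first relation in (5.7) then shows that $\{t_n\}$ is bounded. Pass to limits $z=(x,y)$ and $t\ge\bar t$, noting that $\gamma_n\to0$. With $w=(0,1,0)$, (5.6) becomes

$$0\le D_h(w,z)\le\frac{4t}q\big(1-|y|^q\big). \tag{5.9}$$

In particular, $|y_1|\le1$. For $z'=(0,y_1,0)$, the limit of (5.7) gives
$$\langle\nabla h(z)-\nabla h(z'),z-z'\rangle\le\varepsilon x\big(|y_1|^{2-q}-1\big)+\varepsilon y_2\big(|y_1|-1\big)\le0.$$
By strict convexity, $z=z'$, and then $y_1=1-t$ by (5.7). Now (5.9) gives $2t^2\le4t/q$, which contradicts $t\ge\bar t>2/q$.

We fix $M$ accordingly. It does not depend on $\mu,\nu,\tau$.

*Step 5: the dynamics.* By Steps 2 and 4, one iteration maps $(0,r,0)$, $0<|r|\le1$, to $(0,(1-t)r,0)$, where
$$\min\{\nu t_\tau,\mu M/4\}\le t<\bar t<2.$$
Hence iterates on this segment converge linearly to the origin unless they reach it. Each of the countably many maps $r\mapsto r-\frac14\mu\nu^\kappa M|r|^{q-2}r$ is finite-to-one. So the origin is reached from only countably many $r$.

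Finally, let $\bar w=(0,\frac12,0)$, and choose a trial step $\gamma^*$ that satisfies (5.1) strictly at $\bar w$. At $\bar w$, each of the finitely many trial steps $\gamma\ge\gamma^*$ either violates (5.1) or makes both left-hand sides in (5.5) strictly positive. These strict inequalities persist for $w$ near $\bar w$. By (5.2), their positivity forces $x=y_2=0$ at the trial point.

So there is a small open ball $B$ about $\bar w$ such that one iteration maps $B\cap\mathcal C$ into the segment considered above. Put $U=B\cap\operatorname{int}\mathcal C$. The first iterate has
$$r=\tfrac14\big(\partial_{y_1}h(w^0)-\gamma\,\partial_{y_1}f(w^0)\big)$$
for one of finitely many $\gamma$. Each of these functions of $w^0$ is real analytic and nonconstant on $B$, so its level sets have measure zero. Hence the origin is reached only from a null subset of $U$. ∎

The kernels above were built for the purpose. The threshold also appears for the classical kernel of $L^p$.

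**Theorem 5.3.** *Let $p,q\in(1,2]$, $\mathcal X=L^p(-1,1)$ and $g=\frac12\|\cdot\|_p^2$.*

(i) *If $pq>2$, Algorithm 5.1 is well defined and produces a minimizing sequence for every $q$-smooth convex function $f$ that attains its minimum on $\mathcal C$.*

(ii) *If $pq<2$, then for each $\mu>0$ there are an affine plane $\mathcal C$, a point $w^0\in\mathcal C$ and a bounded linear operator $\mathcal F:\mathcal X\to\mathbb R^2$ with $(1,0)\in\mathcal F(\mathcal C)$ such that, for $f=\frac1q\|\mathcal F\cdot-(1,0)\|_q^q$, no $\gamma\in(0,\mu]$ satisfies (5.1) at $w^0$.*

*Proof.* Part (i) follows from Lemma 2.2 and Theorem 5.1.

For (ii), fix $m\in(q,2/p)$. The functions
$$e_0(s)=|s|^{1/p},\qquad e_1(s)=\operatorname{sgn}(s)|s|^{1/p-m},\qquad e_2(s)=-\operatorname{sgn}(s)|s|^{1/p-1}$$
are linearly independent and belong to $L^p$, because $p<mp<2$. Let $\mathcal C=\{e_0+xe_1+ye_2\mid x,y\in\mathbb R\}$ and $w^0=e_0$. By the Hahn–Banach theorem, choose $\mathcal F$ with $\mathcal Fe_0=0$, $\mathcal Fe_1=(1,0)$ and $\mathcal Fe_2=(0,M^{1/q})$. On $\mathcal C$ we then have
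$$f=\frac1q|x-1|^q+\frac Mq|y|^q,\qquad\frac1p\|e_0+xe_1+ye_2\|_p^p=\int_0^1s\,\psi\Big(\frac x{s^m}-\frac ys\Big)ds,$$
where $\psi(r)=(|1+r|^p+|1-r|^p)/p$. The derivative $\psi'$ is odd and strictly increasing, and $\psi'(r)\le2r$ on $[0,1]$.

The restriction of $g$ to $\mathcal C$ has zero gradient at $w^0$. The trial point $z=e_0+xe_1+ye_2$ is therefore determined by $\partial_xg=\gamma$ and $\partial_yg=0$, independently of $M$. By (2.2), $0<D_g(z,w^0)\le\gamma x$, so $x>0$. The equation $\partial_yg=0$ reads

$$\int_0^1\psi'\Big(\frac x{s^m}-\frac ys\Big)ds=0, \tag{5.10}$$

and it forces $y>0$.

We claim that $y^q>x$ when $x$ is small. Otherwise, with $s_0=x^{1/m}$, we have $y\le s_0^{m/q}\le s_0/2$. The argument of $\psi'$ in (5.10) is then at least $1/2$ for $s\le s_0$, and at least $-y/s\ge-1/2$ for $s\ge s_0$. Hence
$$0\ge s_0\,\psi'(1/2)-2s_0^{m/q}\log(1/s_0),$$
which is false for small $s_0$, since $m>q$.

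By this claim and compactness, $x\le Ly^q$ for all $\gamma\in(0,\mu]$. For $M>qL$ we obtain
$$\gamma D_f(z,w^0)\ge\frac{\gamma M}q\,y^q>\gamma x\ge D_g(z,w^0),$$
so (5.1) fails. ∎

## 6. Conclusion

For strongly convex kernels, condition (1.3) is exactly what the Armijo rule (1.2) needs in order to solve all consistent split feasibility problems of a given smoothness class. In the Hölder scale it becomes $pq>2$, and the same inequality governs the Bregman gradient projection method with backtracking. For the SFP-MOS, the rule (3.1) with $\lambda>0$ works under the kernel assumptions of [9] alone.

Two points are not decided here. The starting points in Theorem 4.1(ii) fill only an arc, and we do not know whether the anchored algorithm can fail for an open set of anchors. Also, Theorem 5.3 does not cover the borderline $pq=2$ for the particular kernel $\frac12\|\cdot\|_p^2$.
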